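# Generalized reciprocity with relayed gifts matches the best constant allocation of wealth on every connected network

Claude

*Autonomous unpublished manuscript*

## Abstract

When wealth grows multiplicatively, a population can outgrow each of its members by continually redistributing wealth in the right proportions. These proportions depend on everyone's abilities and risks, which no member knows. We show that generalized reciprocity can replace this knowledge. We consider strongly connected networks in which gifts are lossless and can be passed on within a round. We propose an anonymous rule that stores one number per individual, and prove two guarantees for every sequence of positive growth factors. First, whatever the others do, a follower of the rule keeps a fixed fraction, which can be set to 99%, of the wealth it would have had alone. Second, if all follow the rule, the logarithmic wealth of each falls short of that of the best constant allocation in hindsight by $O(\sqrt{\tau T\log T})$ as the number of rounds $T$ grows. Here $\tau$ is the commute time of the symmetrized network. For this rule, the bound is tight up to a logarithmic factor on every connected simple graph with at least three vertices. If the environment is i.i.d. in time with integrable logarithms, every individual attains the Kelly growth rate, which no central planner can exceed. We also bound the losses caused by bounded states, by costly transfers and, on undirected networks, by defectors.

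## 1 Introduction

Fluctuating environments offer a simple reason to cooperate. Under multiplicative growth, noise lowers the time-average growth rate, so individuals who pool and share their wealth can outgrow those who do not [1–3]. Pooling is not always beneficial, however. A productive individual loses by pooling with unproductive ones, and anyone can lose by pooling with defectors. A behavioral mechanism must therefore decide how much each individual gives.

Generalized reciprocity is among the least demanding candidates [4]. Under it, help received from anyone makes an individual more helpful toward everyone. Stojkoski's thesis [5], building on [6–8], models this with an internal state driven by accumulated payoffs. Its guiding claim is that such a state yields as much cooperation as is compatible with nobody being exploited.

For fluctuating environments, this program is incomplete. A mean-field analysis in [5, 8, 9] finds that unconditional cooperators hold wealth in proportion to their network centrality, so that uneven networks create inequality and slow down growth. The reciprocity rule proposed there is designed to protect the growth rate that an individual would have alone. The natural target is higher: it is the Kelly rate [10], reached by a planner who knows the law of the environment and reallocates all wealth in every round. Can individuals who know nothing about the environment, the network or their partners reach this rate while remaining safe from exploitation?

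Here we show that they can, provided that a gift may be passed on within the round in which it is received. In our rule, an individual records its net receipts as a fraction of its own wealth, and its odds of giving are an affine function of the running total. We prove the following for lossless gifts on strongly connected networks.

- A follower loses at most a constant factor relative to living alone, against any behavior of the others (Theorem 1).
- If all follow the rule, each asymptotically does at least as well as the best constant allocation in hindsight, with no statistical assumption on the environment (Theorem 2).
- On simple graphs, the commute time determines the worst-case shortfall of the rule over long horizons, up to a logarithmic factor (Theorem 3).
- In i.i.d. environments with integrable logarithms, all followers grow at the Kelly rate when nobody deviates, and no deviation gives a higher rate. If the Kelly allocation is unique and has positive entries, the wealth shares converge to it almost surely (Theorem 4).

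Theorems 5 and 6 treat defectors, bounded states and losses in transit.

In the language of learning theory, the population implements a universal portfolio. Cover's algorithm [11] has a smaller shortfall, $O(N\log T)$ for $N$ assets, and cheaper algorithms achieve order $\sqrt{NT}$ up to logarithms [12, 13]. All of them need a central agent who sees every return. We borrow the linearization of the logarithm used in this literature [14], and the internal state plays the role of a regret counter [15]. The multiplicative form of our update is known from weight balancing on directed graphs [16].

The closest decentralized result that we know is due to Brânzei, Mehta and Nisan [17]. They obtain optimal growth in a deterministic production economy using money and partner-specific bids, and guarantee the optimal rate to the producers on a best cycle. To our knowledge, no earlier anonymous local rule has been shown to give every individual the Kelly rate.

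The paper is organized as follows. Section 2 describes the model and the rule. Section 3 contains the theorems and their proofs. Section 4 compares them with the results of [5] in two examples, and Section 5 discusses their limits.

## 2 Model

### 2.1 Interaction structure

There are $N\ge2$ individuals. A fraction $A_{ij}\ge0$ of whatever $j$ gives away reaches $i$, with $\sum_iA_{ij}=1$. Individuals choose how much to give, but not to whom. We assume that the network is strongly connected, that is, $\mathbf A$ is irreducible.

Let $\mathbf v$ be the positive vector with $\mathbf{Av}=\mathbf v$ and $\sum_iv_i=1$, and put $q_{ij}=A_{ij}v_j$. Then

$$\sum_jq_{ij}=\sum_jq_{ji}=v_i.\tag{1}$$

We call the network *undirected* if $q_{ij}=q_{ji}$. This includes the pooling networks of [5]. It also includes *simple graphs*, for which $A_{ij}=1/d_j$ when $i$ and $j$ are neighbors, $d_j$ being the degree.

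Each individual starts with wealth $Y_i(0)=1$. Round $t$ opens with a growth phase, in which its wealth becomes $X_i(t)=x_i(t)Y_i(t-1)$. An *environment* is any sequence of vectors $\mathbf x(t)$ with positive entries. In the cooperation phase, $i$ gives $c_i(t)\ge0$, receives $b_i(t)=\sum_jA_{ij}c_j(t)$, and is left with

$$Y_i(t)=X_i(t)+b_i(t)-c_i(t)\ge0.\tag{2}$$

By *arbitrary behavior* we mean any choice of gifts consistent with (2).

An individual with willingness to cooperate $p_i(t)<1$ gives away that fraction of everything that comes into its hands, including the gifts of others:

$$c_i(t)=p_i(t)\,\big[X_i(t)+b_i(t)\big].\tag{3}$$

If all act in this way, then $\mathbf c=\sum_{n\ge0}(\mathbf{PA})^n\mathbf{PX}$ with $\mathbf P=\mathrm{diag}(p_i)$. The $n$-th term consists of the gifts that have been relayed $n$ times. The discrete model of [5, 9] keeps only the term $n=0$. Repeated transfers between two income shocks are also used in models of risk sharing [18].

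### 2.2 Behavioral update mechanism

Write $G_i(t)=Y_i(t)/Y_i(t-1)$. We define the payoff of $i$ as its net receipts relative to its wealth,

$$y_i(t)=\frac{b_i(t)-c_i(t)}{Y_i(t)}=1-\frac{x_i(t)}{G_i(t)}.\tag{4}$$

A *follower* uses (3) together with the rule

$$s_i(t)=s_i(t-1)+\tfrac12y_i(t),\qquad p_i(t+1)=\frac{s_i(t)}{1+s_i(t)},\tag{5}$$

started from $s_i(0)=s_0>0$. As in [6, 7], the willingness to cooperate is a fixed increasing function of the accumulated payoff.

For a follower, (2)–(5) give

$$c_i(t)=s_i(t-1)Y_i(t),\qquad s_i(t)=s_i(t-1)\,\frac{b_i(t)+c_i(t)}{2c_i(t)}.\tag{6}$$

By induction, $Y_i$, $c_i$ and $s_i$ stay positive whatever the others do. Since also $y_i\le1$,

$$0<s_i(T)\le s_0+\frac T2,\qquad \sum_{t\le T}y_i(t)>-2s_0.\tag{7}$$

With (6), equation (2) becomes an implicit time step of the Bouchaud–Mézard exchange model [19], in which every individual sets its own exchange rate $s_i$.

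### 2.3 Growth rate and commute time

The time-average growth rate of $i$ is $g_i(T)=T^{-1}\log Y_i(T)$. We write $W(t)=\sum_iY_i(t)$ for the total wealth and $\pi_i(t)=Y_i(t)/W(t)$ for the shares.

An *allocation* is a probability vector $\mathbf u$. A planner who restores the shares to $\mathbf u$ before each round multiplies wealth by $e^{S_T(\mathbf u)}$, where

$$S_T(\mathbf u)=\sum_{t\le T}\log\big(\mathbf u\cdot\mathbf x(t)\big).$$

The *shortfall* of $j$ is $R_j(T)=\max_{\mathbf u}S_T(\mathbf u)-\log Y_j(T)$.

For a vector $f$, let $\operatorname{osc}f=\max_if_i-\min_if_i$. We write $\operatorname{osc}_{\mathcal B}$ when $i$ is restricted to a set $\mathcal B$. Let $\tau$ be the least constant such that

$$(\operatorname{osc}f)^2\le\frac\tau2\sum_{i,j}q_{ij}(f_i-f_j)^2\quad\text{for all }f.\tag{8}$$

This is the largest effective resistance between two individuals when the conductances are $(q_{ij}+q_{ji})/2$. On a simple graph it equals the largest expected time that a random walk needs to go from one vertex to another and back [20]. It is $2(N-1)$ on the complete graph and $2(N-1)^2$ on the path. Taking for $f$ the indicator of one individual shows that $v_i\ge1/\tau$.

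Throughout, we abbreviate

$$L=\log\Big(1+\frac{T}{2s_0}\Big).$$

## 3 Results

### 3.1 Cooperation dynamics

**Theorem 1 (Protection from exploitation).** *If $i$ is a follower, then for every environment, every behavior of the others and every $T$,*

$$Y_i(T)\ge e^{-2s_0}\prod_{t\le T}x_i(t).$$

*Proof.* By (4), $\log(G_i/x_i)\ge1-x_i/G_i=y_i$. Sum over the rounds and use (7). ∎

With $s_0=0.005$, a follower never falls more than one percent below the wealth it would have had alone. The price of this caution in the next theorem is only logarithmic in $1/s_0$.

**Theorem 2 (Universal growth).** *If all individuals are followers, then for every environment, every $j$ and every $T$,*

$$R_j(T)\le5\sqrt{\tau TL}+10\tau L+\log\tau+2s_0.$$

The proof has two parts. The first shows that individuals who are not exploited, and whose wealths move together, must grow at least as fast as any constant allocation.

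**Lemma 1.** *Let $\mathcal B$ be a set of followers, let $j\in\mathcal B$, and let $\mathbf u$ be supported on $\mathcal B$. In every round,*

$$\log(\mathbf u\cdot\mathbf x)-\log G_j\le\operatorname{osc}_{\mathcal B}\log G-\sum_{i\in\mathcal B}u_iy_i.\tag{9}$$

*Consequently $S_T(\mathbf u)-\log Y_j(T)\le2s_0+\sum_{t\le T}\operatorname{osc}_{\mathcal B}\log G(t)$.*

*Proof.* We have $\mathbf u\cdot\mathbf x\le(\max_{\mathcal B}G_i)\sum_{i\in\mathcal B}u_ix_i/G_i$. By (4), the logarithm of the last sum is at most $-\sum_{i\in\mathcal B}u_iy_i$. This gives (9), and the second claim follows from (7). ∎

The second part shows that the rule itself makes wealths move together. Define

$$z_i=\frac{c_i}{v_i},\qquad \xi_i=\log z_i,\qquad \omega(t)=\operatorname{osc}\xi(t),\qquad \delta_i(t)=\log\frac{s_i(t)}{s_i(t-1)}.$$

For a follower, (6) reads

$$e^{\delta_i}=\frac{\bar z_i}{z_i},\qquad\text{where }\ \bar z_i=\sum_j\frac{q_{ij}}{v_i}\,\frac{z_i+z_j}{2}.\tag{10}$$

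Put $\varphi(\Delta)=\log\cosh(\Delta/2)$. We use the elementary facts

$$\log\frac{z_i+z_j}{2z_i}=\frac{\xi_j-\xi_i}{2}+\varphi(\xi_i-\xi_j),\qquad \min(\Delta^2,2|\Delta|)\le10\,\varphi(\Delta).\tag{11}$$

For the inequality, note that $\log\cosh r\ge r^2/2-r^4/12\ge5r^2/12$ on $[0,1]$. By convexity, $\log\cosh r\ge5r/12$ for $r\ge1$.

Finally, let

$$\Psi(t)=\sum_iv_i\log s_i(t),\qquad \mathcal E(t)=\sum_{i,j}q_{ij}\,\varphi\big(\xi_i(t)-\xi_j(t)\big).$$

The quantity $\Psi$ is the mean log-odds of cooperation in the population.

**Lemma 2.** *If all individuals are followers, then $\Psi$ never decreases. More precisely,*

$$\Psi(t)-\Psi(t-1)\ge\mathcal E(t),\qquad \omega(t)\le\sqrt{5\tau\mathcal E(t)}+5\tau\mathcal E(t).\tag{12}$$

*Consequently*

$$\sum_{t\le T}\omega(t)\le\sqrt{5\tau TL}+5\tau L.\tag{13}$$

*Proof.* Apply Jensen's inequality to (10) and use (11):

$$\sum_iv_i\delta_i\ge\sum_{i,j}q_{ij}\Big[\frac{\xi_j-\xi_i}{2}+\varphi(\xi_i-\xi_j)\Big].$$

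The linear terms cancel by (1). This proves the first inequality in (12).

For the second, suppose $\omega>0$. Cut the range of $\xi$ into $n=\lceil\omega/2\rceil$ intervals of equal length $h$, so that $\min(\omega,1)\le h\le2$. Let $f^{(k)}$ be $\xi$ truncated to the $k$-th interval. Each $f^{(k)}$ has oscillation $h$.

If $|\xi_i-\xi_j|=\Delta$, the numbers $|f^{(k)}_i-f^{(k)}_j|$ sum to $\Delta$ and are at most $\min(\Delta,2)$. By (11), their squares sum to at most $10\varphi(\Delta)$. Summing (8) over $k$ gives

$$\min(\omega^2,\omega)\le\omega h=nh^2\le5\tau\mathcal E,$$

which implies the second inequality in (12).

By (7), $\sum_{t\le T}\mathcal E(t)\le\Psi(T)-\Psi(0)\le L$. The Cauchy–Schwarz inequality now gives (13). ∎

*Proof of Theorem 2.* By (6), $Y_i(t)=v_iz_i(t)/s_i(t-1)$. Hence, for $t\ge2$,

$$\log G_i(t)=\xi_i(t)-\xi_i(t-1)-\delta_i(t-1)=\xi_i(t)-\log\bar z_i(t-1).\tag{14}$$

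Each $\bar z_i$ is a convex combination of the $z_j$, so

$$\operatorname{osc}\log G(t)\le\omega(t)+\omega(t-1).\tag{15}$$

In the first round $G_i(1)=v_iz_i(1)/s_0$, so $\operatorname{osc}\log G(1)\le\omega(1)+\log\tau$. Lemma 1 gives

$$R_j(T)\le2s_0+\log\tau+2\sum_{t\le T}\omega(t),$$

and (13) completes the proof. ∎

The theorem covers directed cycles, where no gift can be returned directly. Its proof also allows the network to change arbitrarily between rounds, as when a multiplex network switches dimension. It suffices that all the matrices share the vector $\mathbf v$ and satisfy (8) with a common $\tau$.

### 3.2 The role of network structure

The network enters Theorem 2 only through $\tau$. On simple graphs, this is the correct index for the rule.

**Theorem 3 (Sharpness).** *Consider a connected simple graph with $N\ge3$ on which all individuals are followers. Let $s_0\le1$ and $T\ge100\,\tau L$. Then there is an environment in which every $j$ has*

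$$R_j(T)\ge\frac1{400}\sqrt{\frac{\tau T}{L}}-1.$$

*Proof.* We temporarily allow $\mathbf x(t)$ to be any nonzero nonnegative vector. By irreducibility, all gifts and wealths remain positive and depend continuously on the environment. Lemma 2 still holds. The hypotheses imply $L\ge1$ and $s_i(t)\le T$ for $t\le T$.

Let $k,l$ be two vertices at effective resistance $\tau$. A graph with $|E|\ge2$ links has $d_k+d_l\le|E|+1$, so $v_k+v_l\le3/4$.

In each round, a fair coin selects $k$ or $l$. The selected individual has growth factor $1$ and all others have $0$. The allocation $\mathbf u$ with $u_k=u_l=1/2$ has $S_T(\mathbf u)=-T\log2$. Also $W(1)=1$, and $W(t+1)/W(t)$ is the share of the next selected individual. Therefore

$$\mathbb E\big[S_T(\mathbf u)-\log W(T)\big]=\mathbb E\sum_{t<T}\ell(t)-\log2,\qquad \ell=-\tfrac12\log(4\pi_k\pi_l).$$

Note that $\ell\ge1-\pi_k-\pi_l\ge0$.

Put $\omega_0=6\sqrt{\tau L/T}\le0.6$. By (13), $\sum_{t\le T}\omega(t)\le3\sqrt{\tau TL}$. So at least $T/2-1$ rounds $t<T$ have $\omega(t)\le\omega_0$. We claim that in each of them

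$$\ell(t)\ge\frac1{192}\sqrt{\frac{\tau}{TL}}.\tag{16}$$

If $\min(\pi_k,\pi_l)<1/4$, then $\ell\ge\frac12\log\frac43$ and (16) holds. Otherwise, rescale so that $W(t)=1$, and suppose that $k$ was selected in round $t$.

Let $(\mathcal Lf)_i=\sum_jq_{ij}(f_i-f_j)$. By (2), $\mathcal Lz=\mathbf c-\mathbf b=\mathbf e_k-\boldsymbol\pi$. Let $f$ solve $\mathcal Lf=\mathbf e_k-\mathbf e_l$. Then $f_k-f_l=\tau$, and $f$ is largest at $k$ by the maximum principle. Since $\mathcal L$ is symmetric,

$$z_k-z_l=f\cdot\mathcal Lz=\sum_i\pi_i(f_k-f_i)\ge\pi_l\tau\ge\frac\tau4.$$

On the other hand, $z_k-z_l\le(e^{\omega_0}-1)\min_iz_i\le2\omega_0\min_iz_i$. Hence $\min_iz_i\ge\tau/(8\omega_0)$, and

$$\ell(t)\ge\sum_{i\ne k,l}\frac{v_iz_i(t)}{s_i(t-1)}\ge\frac{\tau}{32\,\omega_0T}.$$

This is (16).

It follows that some outcome of the coins has $S_T(\mathbf u)-\log W(T)\ge\frac1{384}\sqrt{\tau T/L}-1$. Replace the zero growth factors by sufficiently small positive ones, and use $Y_j\le W$. ∎

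### 3.3 Equilibrium properties

Suppose now that the vectors $\mathbf x(t)$ are i.i.d. with $\mathbb E|\log x_i|<\infty$. Individuals may differ and may be correlated. Let

$$\gamma(\mathbf u)=\mathbb E\log(\mathbf u\cdot\mathbf x),\qquad \gamma^*=\max_{\mathbf u}\gamma(\mathbf u),\qquad m_i(\mathbf u)=1-\mathbb E\frac{x_i}{\mathbf u\cdot\mathbf x}.$$

The number $\gamma^*$ is the Kelly rate. By the Kuhn–Tucker conditions [21, Theorem 16.2.1], $\mathbf u$ maximizes $\gamma$ if and only if $m_i(\mathbf u)\ge0$ for all $i$.

By (4), $m_i(\mathbf u)$ is the mean payoff of $i$ when the shares are held at a positive vector $\mathbf u$. Under our payoff, the condition that nobody is exploited is therefore the condition for optimal growth.

We call behavior *non-anticipating* if, for every $t$, the history up to round $t$ is independent of the later growth factors.

**Theorem 4 (Optimality, stability and attraction).** *In this setting, the following hold almost surely.*

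*(a) If all individuals are followers, then $g_j(T)\to\gamma^*$ for every $j$. Under any non-anticipating behavior, $\limsup g_j(T)\le\gamma^*$ for every $j$.*

*(b) Suppose that $\gamma$ has a unique maximizer $\mathbf u^*$ and that $0<u_k^*<1$. If $k$ never gives and the others are non-anticipating, then $\limsup g_k(T)<\gamma^*$.*

*(c) If $\mathbf u^*$ is unique and all individuals are followers, then $T^{-1}\sum_{t\le T}\|\boldsymbol\pi(t)-\mathbf u^*\|\to0$. If also all entries of $\mathbf u^*$ are positive, then $\boldsymbol\pi(t)\to\mathbf u^*$.*

By (a), no individual or coalition can raise its growth rate by leaving the rule. By (b), defection strictly lowers it for the individuals concerned.

*Proof of (a).* The upper bound is the classical one [21]. We have $W(t)=W(t-1)\,\boldsymbol\pi(t-1)\cdot\mathbf x(t)$. For a maximizer $\mathbf u^*$, the Kuhn–Tucker conditions make $W(T)e^{-S_T(\mathbf u^*)}$ a nonnegative supermartingale, so it is almost surely bounded. Since $S_T(\mathbf u^*)/T\to\gamma^*$, the upper bound follows. Theorem 2 gives the lower bound.

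*Proof of (b).* Let $\gamma'$ be the maximum of $\gamma$ over allocations with $u_k=0$. The others receive nothing from $k$, so the same argument gives

$$b_k(t)\le\sum_{j\ne k}X_j(t)\le e^{\gamma't+o(t)}.$$

Iterating $Y_k(t)=x_k(t)Y_k(t-1)+b_k(t)$ gives $\limsup g_k(T)\le\max(\gamma',\gamma(\mathbf e_k))$. Both numbers are below $\gamma^*$ by uniqueness.

*Proof of (c).* The martingale differences $\log(\boldsymbol\pi(t-1)\cdot\mathbf x(t))-\gamma(\boldsymbol\pi(t-1))$ have averages tending to zero. To see this, truncate on the event that $\max_i|\log x_i(t)|$ is at most a large constant. The truncated differences are bounded, and the remainder is dominated by an i.i.d. sequence of arbitrarily small mean.

Since $T^{-1}\log W(T)\to\gamma^*$, the averages of $\gamma^*-\gamma(\boldsymbol\pi(t))\ge0$ tend to zero. Continuity and uniqueness give the first claim.

Now let $\mathbf u^*$ be positive. Define

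$$K(t)=\sum_i\frac{v_i}{s_i(t)},\qquad w_i(t)=\frac{v_i}{K(t)s_i(t)},\qquad V(t)=\gamma^*-\gamma(\mathbf w(t)).$$

By (6),

$$\big|\log\big(\pi_i(t+1)/w_i(t)\big)\big|\le\omega(t+1).\tag{17}$$

Fix $\eta>0$ so small that the compact set $U=\{\mathbf w:\gamma^*-\gamma(\mathbf w)\le3\eta\}$ contains only positive vectors. Constants below may depend on $\eta$, the network and the law of $\mathbf x$. When $\mathbf w(t)\in U$, all $s_i(t)$ are comparable to $1/K(t)$, and hence to $e^{\Psi(t)}$.

*Step 1: eventually $e^{\Psi(T)}\ge T^{1/4}$.* By uniqueness, the $x_i$ are not almost surely all equal. So for some $i$ and $\rho>0$, the event $x_i<(1-2\rho)\,\mathbf u^*\cdot\mathbf x$ has positive probability.

By the first claim and (13), there is a set of rounds of density one along which $\omega(t)\le t^{-1/3}$ and both $\boldsymbol\pi(t-1)$ and $\boldsymbol\pi(t)$ tend to $\mathbf u^*$. Hence, on a set of rounds of positive density, $\mathbf w(t-1)\in U$ and

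$$\rho\le y_i(t)=s_i(t-1)\Big(\frac{b_i(t)}{c_i(t)}-1\Big)\le2t^{-1/3}s_i(t-1).$$

This set meets $[T/2,T]$ for all large $T$. Since $\Psi$ never decreases, the step follows.

*Step 2: the drift of $V$.* Suppose that $\mathbf w=\mathbf w(t)\in U$ and that $K=K(t)$ is small. Since $y_i\le1$, we have $\mathcal E(t+1)\le\Psi(t+1)-\Psi(t)\le K/2$. Also $s_i(t-1)\ge s_i(t)-\frac12$, so $\mathcal E(t)\le K(t-1)/2\le K$. By (12), both $\omega(t)$ and $\omega(t+1)$ are $O(\sqrt K)$.

In round $t+1$, conservation of wealth gives $\sum_i\pi_ix_i/G_i=1$. Together with (15) and (17), this yields $G_i=(\mathbf w\cdot\mathbf x)(1+O(\sqrt K))$. Since $x_i/(\mathbf w\cdot\mathbf x)\le1/w_i$ is bounded on $U$,

$$\delta_i(t+1)=\frac{Kw_i}{2v_i}\Big(1-\frac{x_i(t+1)}{\mathbf w\cdot\mathbf x(t+1)}\Big)+O(K^{3/2}).$$

The new weights are proportional to $w_ie^{-\delta_i}$, and $\gamma$ has bounded second derivatives near $U$. Therefore

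$$V(t+1)-V(t)=-\sum_iw_im_i(\mathbf w)\,\delta_i(t+1)+O(K^2).$$

This increment is $O(K)$, and its conditional mean is

$$-K\sum_i\frac{w_i^2\,m_i(\mathbf w)^2}{2v_i}+O(K^{3/2}).$$

On $U$ the sum vanishes only at $\mathbf u^*$. So when $\eta\le V(t)\le3\eta$ and $K$ is small, the conditional mean is at most $-C_1K$ with $C_1>0$.

*Step 3: no late escapes.* Let $n$ be large, and suppose that $e^{\Psi(n)}\ge n^{1/4}$ and $\eta\le V(n)\le2\eta$. Until $V$ leaves $[\eta,3\eta]$, we have $K=O(n^{-1/4})$. By Step 2, $e^{\lambda V}$ is a supermartingale up to that time if $\lambda=C_2n^{1/4}$ with $C_2>0$ small. The probability of leaving through the upper end is thus at most $e^{-\lambda\eta}$.

These bounds are summable in $n$, so only finitely many $n$ lead to such an exit. Moreover, $V<\eta$ infinitely often, and by Step 1 the increments of $V$ taken from inside $U$ tend to zero. Hence $\mathbf w(t)\in U$ eventually. Then $K(t)\to0$ and $\omega(t)\to0$. As $\eta$ was arbitrary, (17) gives $\boldsymbol\pi(t)\to\mathbf u^*$. ∎

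In particular, if the individuals have independent growth factors with a common nondegenerate law, all shares converge to $1/N$ on every network.

### 3.4 The role of defectors

We now let a set $\mathcal D$ behave arbitrarily, while its complement $\mathcal F$ follows the rule. Let $\epsilon=\sum_{i\in\mathcal D}v_i$. On a regular graph this is the fraction of deviators.

We compare a typical follower with the best allocation among nearby individuals. Draw $i_1$ from $\mathbf v$, and let $i_1,\dots,i_m$ be the random walk that moves from $j$ to $i$ with probability $A_{ij}$. Put $\mathcal B=\{i_1,\dots,i_m\}$. If $\mathcal B\subseteq\mathcal F$, define

$$R_{\mathcal B}(T)=\Big(\max_{\mathbf u\text{ supported on }\mathcal B}S_T(\mathbf u)-\log Y_{i_1}(T)\Big)^+.$$

Otherwise, which has probability at most $m\epsilon$, set $R_{\mathcal B}(T)=0$.

**Theorem 5 (Robustness to defectors).** *Let the network be undirected and put $\beta=\epsilon+L/T$. For every environment, every behavior of $\mathcal D$ and every $m$, the average over the walk satisfies*

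$$\mathbb E\,R_{\mathcal B}(T)\le mT\big(8\sqrt\beta+15\beta\big)+\operatorname{osc}\log v+2s_0.$$

*Proof.* For $i\in\mathcal F$, apply Jensen's inequality to (10). Use (11) for $j\in\mathcal F$, and $z_j\ge0$ together with $\log2<1$ for $j\in\mathcal D$:

$$v_i\delta_i\ge\sum_{j\in\mathcal F}q_{ij}\Big[\frac{\xi_j-\xi_i}{2}+\varphi(\xi_i-\xi_j)\Big]-\sum_{j\in\mathcal D}q_{ij}.\tag{18}$$

Sum over $i\in\mathcal F$ and $t\le T$. The linear terms cancel by symmetry, and the left side is at most $L$. Hence $\sum_t\sum_{i,j\in\mathcal F}q_{ij}\varphi(\xi_i-\xi_j)\le\beta T$.

Put $a=\sum_t\sum_{i,j\in\mathcal F}q_{ij}|\xi_i-\xi_j|$. By (11) and the Cauchy–Schwarz inequality,

$$a\le T\big(\sqrt{10\beta}+5\beta\big).$$

Inequality (18) also bounds the negative parts: $\sum_t\sum_{i\in\mathcal F}v_i\delta_i^-\le a/4+\epsilon T$. Since $|\delta|=\delta+2\delta^-$,

$$\sum_t\sum_{i\in\mathcal F}v_i|\delta_i|\le L+\frac a2+2\epsilon T.$$

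When $\mathcal B\subseteq\mathcal F$, Lemma 1, the first equality in (14) and the formula for $G_i(1)$ give

$$R_{\mathcal B}(T)\le2s_0+\operatorname{osc}\log v+\sum_{t\le T}\Big[2\sum_{k<m}\big|\xi_{i_{k+1}}(t)-\xi_{i_k}(t)\big|+\sum_{k\le m}|\delta_{i_k}(t)|\Big].$$

Each $i_k$ has law $\mathbf v$, and each consecutive pair has law $q$. The sum over $t$ therefore contributes at most $m(\frac52a+2\beta T)$ to the expectation. Substituting the bound on $a$ proves the theorem. ∎

The long-run loss in Theorem 5 does not depend on the size or shape of the network. This has a consequence for the ensemble growth rate $\log\mathbb Ex$, which an isolated individual with fluctuating growth cannot attain.

**Corollary (Ensemble growth on all large graphs).** *Let the $x_i(t)$ be i.i.d. across both individuals and rounds, with $\mathbb Ex<\infty$ and $\mathbb E|\log x|<\infty$. For every $\eta>0$ there are $n$ and $\epsilon_0>0$, depending only on $\eta$ and the law of $x$, with the following property. On every connected simple graph with at least $n$ vertices, if $\epsilon\le\epsilon_0$, then almost surely*

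$$\limsup_{T\to\infty}\sum_{i\in\mathcal F}v_i\big(\log\mathbb Ex-g_i(T)\big)^+\le\eta.$$

*Proof.* Apply Fatou's lemma to the nonnegative variables $\log(\frac1n\sum_{i\le n}x_i)-\frac1n\sum_{i\le n}\log x_i$. It shows that $\mathbb E\log(\frac1n\sum_{i\le n}x_i)\ge\log\mathbb Ex-\eta/2$ for some $n$.

Barnes and Feige [22] proved that, on any connected simple graph with at least $n$ vertices, a random walk visits $n$ distinct vertices in expected time at most $Cn^3$, with $C$ absolute. So, except with probability $Cn^3/m+m\epsilon$, the set $\mathcal B$ consists of at least $n$ individuals, all of them followers.

On that event use Theorem 5, and otherwise use Theorem 1. By the law of large numbers, the upper limit is at most

$$\frac\eta2+m\big(8\sqrt\epsilon+15\epsilon\big)+\Big(\frac{Cn^3}{m}+m\epsilon\Big)\big(\log\mathbb Ex-\mathbb E\log x\big).$$

Choose $m$ large and then $\epsilon_0$ small. ∎

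### 3.5 The role of bounded states and costly transfers

So far the states were unbounded and relaying was free. We now cap each state at $M\ge s_0$, so that $s_i(t)=\min\{M,\ s_i(t-1)+y_i(t)/2\}$. A unit of wealth then changes hands at most $M$ times per round on average. We also let only a fraction $\alpha\in(0,1]$ of each transfer arrive, so that $\mathbf b=\alpha\mathbf{Ac}$. Put

$$\kappa=\log\Big(1+\frac1{2M}\Big)+\log\frac1\alpha,\qquad L'=\log\frac M{s_0}+\kappa T.$$

**Theorem 6 (Bounded states and changing allocations).** *In this model, Theorem 1 still holds. Suppose that all individuals use the capped rule, and let $\mathbf u(t)$ be any sequence of allocations that is constant on each of $k$ consecutive blocks of rounds. Then, for every environment and every $j$,*

$$\sum_{t\le T}\log\big(\mathbf u(t)\cdot\mathbf x(t)\big)-\log Y_j(T)\le5\sqrt{\tau TL'}+10\tau L'+\kappa T+\log\tau+2kM.$$

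*Proof.* The states remain positive, and $y_i(t)\ge2[s_i(t)-s_i(t-1)]$. This gives Theorem 1. It also shows that the payoffs of an individual sum to at least $-2M$ over any block.

Relative to (10), the losses multiply the new state by a factor in $[\alpha,1]$. The cap multiplies it by a factor in $[M/(M+\frac12),1]$. Hence $\delta_i=\log(\bar z_i/z_i)-\kappa_i(t)$ with $0\le\kappa_i(t)\le\kappa$.

The proof of Lemma 2 now gives $\sum_t\mathcal E(t)\le L'$, so (13) holds with $L'$ in place of $L$. The right side of (15) increases by $\kappa$. Summing (9) over the blocks completes the proof. ∎

For $\tau\kappa\le1$ and $k=o(T)$, the long-run loss in growth rate is $O(\sqrt{\tau\kappa})$. The cap thus lets the population track an environment whose best allocation changes over time.

## 4 Examples

### 4.1 Networked geometric Brownian motion

Let wealth grow between cooperation phases by geometric Brownian motions with drifts $\mu_i$ and covariance matrix $\Sigma$. Put

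$$\Gamma(\mathbf u)=\mathbf u\cdot\boldsymbol\mu-\tfrac12\mathbf u^{\mathsf T}\Sigma\mathbf u.$$

For independent noises, the mean-field growth rate of unconditional cooperators found in [5, 8, 9] is $\Gamma(\mathbf v)$.

To approach continuous sharing, let round $t$ end at physical time $r_t=t^{2/3}$. If all follow (5), then almost surely, for every $j$,

$$\frac{\log Y_j(T)}{r_T}\to\max_{\mathbf u}\Gamma(\mathbf u).\tag{19}$$

To prove this, apply Itô's formula to a total wealth held in adapted shares $\boldsymbol\pi$. Its logarithm at time $r$ is $\int_0^r\Gamma(\boldsymbol\pi)+o(r)$, because the martingale part has quadratic variation $O(r)$. Applied to $W$, this gives the upper bound in (19).

Now apply the same formula to the planner who restores $\mathbf u$ at the times $r_t$. Since $r_t-r_{t-1}=O(t^{-1/3})$, Gaussian tail bounds and the Borel–Cantelli lemma show that the planner's shares tend to $\mathbf u$. Hence $S_T(\mathbf u)/r_T\to\Gamma(\mathbf u)$. Theorem 2 gives the lower bound, because $\sqrt{T\log T}=o(r_T)$.

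For identical individuals with independent noises of amplitude $\sigma$, the rate (19) is $\mu-\sigma^2/(2N)$ on every network. By comparison, the hub of a star has $v_i=1/2$, so $\Gamma(\mathbf v)<\mu-\sigma^2/8$ however large the star is.

### 4.2 The choice of payoff

The rule of [5, 9] responds to the excess of the realized growth rate over the solitary one:

$$p_i(t+1)=f_t\big(g_i(t)-\mathbb E\log x_i\big).$$

Suppose that the individuals share a nondecreasing response $f_t:\mathbb R\to(0,1)$. We show that this rule can miss the Kelly rate even when relaying is allowed.

Take two individuals joined by a link. Let $\mathbf x=(0.1,\,2.35)$ with probability $0.1$, and $\mathbf x=(1.1,\,0.85)$ otherwise. Both coordinates have mean $1$, and $0.6x_1+0.4x_2=1$. Hence $\mathbf u^*=(0.6,0.4)$ is the unique maximizer and $\gamma^*=0$. Also $\mathbb E\log x_1\approx-0.144$ is below $\mathbb E\log x_2\approx-0.061$.

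Suppose that both growth rates tend to $0$. Then eventually $p_1\ge p_2$. By the first argument in the proof of Theorem 4(c), the shares tend to $\mathbf u^*$ along a set of rounds of density one.

In a positive fraction of the rounds, the share of individual 1 therefore falls to about $0.06$ in the growth phase and returns to about $0.6$ in the cooperation phase. This requires $c_2>c_1$. But $c_i=Y_ip_i/(1-p_i)$ and $Y_1>Y_2$, so $c_1>c_2$. Thus the event that both individuals attain the Kelly rate has probability zero.

## 5 Discussion

The two properties that [5] attributes to generalized reciprocity, high cooperation and absence of exploitation, together produce optimal growth when payoffs are measured by (4) and gifts can be relayed. The first holds in the form of a Lyapunov function: the mean log-odds of cooperation rises in every round in which wealth is redistributed. This forces individual wealths to move together. The second then becomes the optimality condition of the whole population. In i.i.d. environments, the network affects the approach to the Kelly rate but not the rate itself.

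The results have several limits.

- Some relaying is needed for a guarantee like Theorem 2. If wealth could cross only one link per round, the environment of Theorem 3 with non-adjacent $k$ and $l$ would destroy nearly all of it at the first change of the selected individual.
- The benchmark is a constant or piecewise constant allocation. A planner can do better when the environment is predictable from its past.
- The stability in Theorem 4 concerns growth rates, and does not rule out subexponential gains from hoarding.
- Theorem 3 is a lower bound for our rule only, and we do not claim that Theorems 5 and 6 are sharp.

It remains open whether an equally simple anonymous rule can achieve the logarithmic shortfall of Cover's centralized algorithm.
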